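# Sharp Interior Uncertainty Quantification for Wasserstein Generative Adversarial Physics-Informed Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how accurately the interior law of a PDE solution can be learned from point samples of random initial/boundary data. The data are $s$-Hölder fields on a $d$-dimensional boundary, their law is arbitrary, and each of $n\ge2$ realizations is read at $k$ random sensors. Under an interior smoothing condition, the minimax Wasserstein error is of order
$$n^{-1/2}+k^{-s/d-1/2}(\log n)^{-1/2}+k^{-s/d-1}.$$
An adversarial physics-informed estimator attains this rate uniformly on compact interior sets. The lower bound holds for every such equation, at every point where the solution depends on the data, even with adaptive sensors. We also find the sharp modulus by which a small Wasserstein boundary loss controls the law of the whole interior field. The results cover linear elliptic and parabolic equations and, when $s>d-2$, semilinear elliptic, viscous Burgers, Allen–Cahn and two-dimensional Navier–Stokes equations. In particular, zero loss in the one-sensor model of Gao and Ng does not imply correct uncertainty propagation.

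## 1 Introduction

Physics-informed neural networks (PINNs) solve differential equations by penalizing an interior residual and a boundary mismatch [21]. For deterministic problems, stability estimates turn a small loss into a small solution error [18, 22]. For random data, the boundary mismatch is a distance between distributions, and a stability theory for distributions is needed.

### 1.1 Uncertainty Quantification

Yang and Perdikaris [27] combined PINNs with adversarial training. Yang et al. [26] trained physics-informed GANs on simultaneous readings of several fixed sensors. Gao and Ng [8] introduced WGAN-PINNs, which match the joint law of a boundary location and the value observed there. They studied the generalization of this loss, and identified the accuracy of the interior distribution as their most important open question.

The full hierarchy of multi-point marginals determines the law of a random field; see Fjordholm et al. [7]. Parity examples show that incomplete observations need not do so; see Zhong et al. [28]. Our question is how much remains undetermined after the equation has acted on the data.

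The closest quantitative results concern the law of a scalar mean, with $n$ subjects and $k$ trials per subject. Following Tian et al. [23] and Vinayak et al. [25], Liu [17, Section 3.1] established the rate $n^{-1/2}+(k\log n)^{-1/2}+k^{-1}$ in all regimes. In numerical integration, subtracting an interpolant gains a factor $k^{-s/d}$, an idea of Bakhvalov [1]. Together, these facts suggest our rate for one linear functional. A nonlinear solution, however, depends on infinitely many linear functionals of its data, and so does the interior field of a linear equation.

The rate $k^{-s/d-1}$ is also the optimal error of quantum integration, found by Novak [19]. This agreement reflects the relations between quantum queries, low-degree polynomials and multi-point marginals [2, 4]. Our proofs do not use quantum algorithms.

### 1.2 The Contribution

We solve the interior problem for smoothing equations, with no assumption on the dependence structure or the latent dimension of the data.

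- **Stability (Theorem 1).** With zero residual and a small $k$-sensor boundary loss $\beta$, the worst-case error in the law of the whole interior field is of order $k^{-s/d-1/2}/\sqrt{k\wedge\log(1/\beta)}$.
- **Minimax rate (Theorem 2).** We determine the statistical error for all $n$ and $k$, up to constants.

The proofs rest on two constructions. The first turns $k$ readings into a signed measure on boundary data, which estimates all Lipschitz functionals on a negative Sobolev space with bias below the Monte Carlo error. The second hides an oscillation from $k$ sensors inside a neighborhood of the same size as its wavelength. First-order differentiability at one point then gives the lower bound for every nonconstant functional.

Section 2 presents the model, Section 3 proves the theorems, and Section 4 verifies their assumptions for concrete equations. Section 5 concludes.

### 1.3 Some Limitations

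The data lie in a known Hölder ball, and every realization has the same number of sensors. Constants depend on the distance to the boundary and on the viscosity. Inviscid equations are not covered.

The analysis is statistical. The discriminators in Theorem 2 involve the solution operator, and we make no claim about efficient training. For a prescribed network class, the approximation error remains a term of the bound.

### 1.4 Notations

Let $\Gamma$ be a closed connected smooth Riemannian manifold of dimension $d\ge1$, with normalized volume $\mu$. Examples are the boundary of a domain and a torus carrying initial data. Fix $s,M>0$ and put
$$\mathcal B=\{\xi:\|\xi\|_{C^s(\Gamma)}\le M\},$$
where $C^s=C^{s-1,1}$ for integer $s$. This set is convex and compact in $C(\Gamma)$.

Let $e_1,e_2,\dots$ be a real orthonormal basis of Laplace eigenfunctions, ordered by eigenvalue. Set
$$\|f\|_{(a)}^2=\sum_j j^{2a}\langle f,e_j\rangle^2 .$$
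By Weyl's law, this is an equivalent norm on the Sobolev space $H^{ad}(\Gamma)$. We write $PG=\int G\,dP$, $\mathbf{Wass}_1$ for the Wasserstein-1 distance, and $\mathrm{TV}$ for total variation. Finally,
$$\sigma=k^{-s/d-1/2},\qquad \eta=k^{-s/d-1},\qquad \rho_k(\tau)=\frac{\sigma}{\sqrt{k\wedge\tau}}\quad(1\le\tau\le\infty).$$
Positive constants $c,C$ may depend on $\Gamma,s,M$ and on the equation or functional considered. They do not depend on $n$, $k$ or the law of the data.

## 2 The Generative Adversarial Model with $k$ Sensors

### 2.1 Random Boundary Data

Consider
$$\mathcal Lu=0\ \text{ in }\Omega,\qquad u=\xi\ \text{ on }\Gamma,\qquad \xi\sim P.$$
The operator $\mathcal L$ may be nonlinear and includes any deterministic source. For evolution equations, a point of $\Omega$ includes the time. Write $u=S\xi$ and $S_x\xi=(S\xi)(x)$. Fix a compact set $K\subset\Omega$ disjoint from $\Gamma$.

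A *record* of $\xi$ is $D=(X_i,\xi(X_i))_{i\le k}$, where the $X_i$ are i.i.d. from $\mu$ and independent of $\xi$. Its law under $\xi\sim P$ is denoted by $P_k$. We observe $n$ independent records, one per realization.

### 2.2 Physics-Informed Generators

A generator is a random field $g(\cdot,z)$ driven by a latent variable $z$. Let $Q^g$ be the law of its trace on $\Gamma$. For a fixed exponent $p$, define
$$\mathrm{Res}(g)=\mathbb E_z\|\mathcal Lg(\cdot,z)\|_{L^p(\Omega)},\qquad \mathrm{Err}(g)=\sup_{x\in K}\mathbf{Wass}_1\big(\operatorname{law}g(x,z),\operatorname{law}u(x)\big).$$

### 2.3 The $k$-Sensor WGAN-PINNs Model

Give $(\Gamma\times\mathbb R)^k$ the sum of the coordinate distances. The population loss is
$$\mathbf{Wass}_1(Q^g_k,P_k)+\lambda\,\mathrm{Res}(g).\tag{1}$$
For $k=1$, the first term is the boundary loss of [8] with uniform locations. The second term vanishes exactly when their residual penalty does.

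## 3 Stability and Convergence

We use three assumptions.

**Assumption 1 (Hölder data).** The laws $P$ and $Q^g$ are supported on $\mathcal B$.

**Assumption 2 (Interior smoothing).** There is $\alpha>1$ such that, for $\xi,\xi'\in\mathcal B$ and $x,x'\in K$,
$$|S_x\xi-S_{x'}\xi'|\le C\big(\|\xi-\xi'\|_{(-\alpha)}+|x-x'|\big).$$

*Remark.* Let $H$ be the Hilbert space with norm $\|\cdot\|_{(-\alpha)}$. By McShane's extension and truncation, we regard $(x,\xi)\mapsto S_x\xi$ as a bounded Lipschitz function on $K\times H$. Proposition 4 shows that no exponent $\alpha<1$ would suffice.

**Assumption 3 (Residual stability).** Almost every realization of each generator satisfies
$$\|g-S(g|_\Gamma)\|_{C(K)}\le C_{\rm res}\|\mathcal Lg\|_{L^p(\Omega)}.$$

*Remark.* This is a deterministic PDE estimate. It holds trivially when the realizations are exact solutions.

### 3.1 Construction of the Discriminators

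We recall three known results.

**Proposition 1 (Spectral bound [14]).** For all $J\ge1$ and $x\in\Gamma$, $\sum_{j\le J}e_j(x)^2\le CJ$. In particular, the Dirac masses $\delta_x$ belong to $H$.

**Proposition 2 (Symmetrization and Dudley's bound [24]).** Let $D_1,\dots,D_n$ be i.i.d., and let $\mathcal F$ be a separable class of integrable functions containing $0$. Let $r_n$ and $\mathcal N(u)$ be its radius and covering numbers in the empirical $L^2$ norm. Then
$$\mathbb E\sup_{f\in\mathcal F}\Big|\frac1n\sum_if(D_i)-\mathbb Ef\Big|\le\frac C{\sqrt n}\,\mathbb E\int_0^{r_n}\sqrt{\log\mathcal N(u)}\,du .$$

**Proposition 3 (Phelps [20]).** A real Lipschitz function on a separable Banach space is Gâteaux differentiable almost everywhere with respect to every nondegenerate Gaussian measure.

The upper and lower bounds use the same kernel. Put
$$\gamma=\min\{(\alpha-1)/3,\,1/2\},\qquad \alpha'=1+2\gamma<\alpha.$$
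For an integer $L\ge1$, let $J=\lceil L^{1/(1+4\gamma)}\rceil$. Then
$$J\le L,\qquad J^{1-2\alpha'}\le L^{-1},\qquad J\log L=o(L).\tag{2}$$
Identify $y\in\mathbb R^J$ with $\sum_{j\le J}y_je_j$, and let $\Pi$ be the projection onto these modes.

Let $W_j$ be independent, with density proportional to $(\sin(w/4)/w)^4$. They are centered and have finite variance, and their characteristic function vanishes outside $[-1,1]$. For $T>0$, let $\kappa_T$ be the density of
$$W=\big(j^{1/2+\gamma}W_j/T\big)_{j\le J}.$$
Its characteristic function $\widehat\kappa_T$ is supported on the box
$$\mathcal C_T=\{t\in\mathbb R^J:|t_j|\le Tj^{-1/2-\gamma}\},$$
whose volume is at most $(2T)^J$. Summation and Sobolev embedding give, for some fixed $q\in(2,\infty)$,
$$\mathbb E\|W\|_{(-\alpha')}^2\le\frac C{T^2},\qquad \mathbb E|W|^2\le\frac{CJ^3}{T^2},\qquad \|t\|_{L^q}\le C\|t\|_{(\gamma/2)}\le CT\quad(t\in\mathcal C_T).\tag{3}$$

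An *approximate record* of a fixed $\xi$ consists of $k$ i.i.d. pairs $(X_i,Y_i)$ with $X_i\sim\mu$ and $|Y_i-\xi(X_i)|\le\eta$. The next lemma is a form of the known optimality of random points for approximation [16].

**Lemma 1.** Let $k\ge3$, $k'=\lfloor k/3\rfloor$, and
$$\omega(x)=\sup\{|f(x)|:f\in2\mathcal B,\ |f(X_i)|\le2\eta\text{ for }i\le k'\}.$$
For every $1\le r<\infty$, $\sup_x\mathbb E\,\omega(x)^r\le C_rk^{-sr/d}$.

*Proof.* In the open unit ball of $\mathbb R^d$, choose a unisolvent set for polynomials of degree at most $\lceil s\rceil-1$. Surround its points by balls so small that interpolation at one point from each ball is uniformly stable. Scale this configuration by $h\le h_0$ and place it in normal coordinates at $x$.

Except with probability $Ce^{-ckh^d}$, every ball contains a sensor. On this event, the Taylor polynomial at $x$ of an admissible $f$ is $O(h^s+\eta)$ at the interpolation points. It is therefore $O(h^s+\eta)$ at $x$. Hence
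$$\mathbb P\{\omega(x)>C(h^s+\eta)\}\le Ce^{-ckh^d}\qquad(h\le h_0).$$
Integrate this bound, using $\omega\le2M$ and $\eta\le k^{-s/d}$. ∎

The following construction combines band-limited deconvolution [6, 15] with the Poisson estimator of an exponential [3]. It does not depend on the PDE.

**Lemma 2.** Let $1\le L\le k$ be integers. To each $D\in(\Gamma\times\mathbb R)^k$ one can measurably assign $\tilde\xi_D\in H$, numbers $A_D,B_D\ge0$, and a linear functional
$$\Lambda_DG=G(\tilde\xi_D)+\Lambda'_DG$$
on Lipschitz functions $G:H\to\mathbb R$, such that
$$|\Lambda'_DG|\le\min\{2A_D\|G\|_\infty,\ B_D\operatorname{Lip}(G)\}.\tag{4}$$
For every approximate record $D$ of any $\xi\in\mathcal B$,
$$|\mathbb E\Lambda_DG-G(\xi)|\le\frac{C\sigma}{\sqrt L}\operatorname{Lip}(G),\qquad \mathbb EA_D^2\le Ce^L,\qquad \mathbb EB_D^2\le C\sigma^2e^L.\tag{5}$$

*Proof.* For $k\le2$, take $\tilde\xi_D=0$ and $\Lambda'_D=0$. Otherwise, use three disjoint groups of $k'\ge k/5$ sensors. Normalize $\operatorname{Lip}(G)=1$.

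**Step 1: interpolation.** Let $\hat\xi$ be the element of $\mathcal B$ of least $L^2$ norm that fits the first group within $\eta$. Set $\hat\xi=0$ if there is none. For an approximate record of $\xi$, we have $|\xi-\hat\xi|\le\omega$. Define $q^*$ by $1/q+1/q^*=1/2$, and put
$$\hat\sigma=k^{-1/2}\big(k^{-s/d}+\|\omega\|_{L^{q^*}}\big).$$
Lemma 1 gives $\mathbb E\hat\sigma^2\le C\sigma^2$. From now on we condition on the first group.

For the other sensors, set $r_i=Y_i-\hat\xi(X_i)$ and $\bar\xi(x)=\mathbb E[Y_i\mid X_i=x]$. Then
$$(\mathbb E|r_i|^{q^*})^{1/q^*}\le\sqrt k\,\hat\sigma,\qquad\|\bar\xi-\xi\|_{L^\infty}\le\eta.$$

**Step 2: a Monte Carlo center.** Define
$$\tilde\xi=\hat\xi+\frac1{k'}\sum_{i\in\text{group 2}}r_i\delta_{X_i},\qquad\zeta=\bar\xi-\tilde\xi,\qquad v=\Pi\zeta.$$
The variable $\zeta$ is centered. By Proposition 1, $\sum_{j\le I}\mathbb E\langle\zeta,e_j\rangle^2\le CI\hat\sigma^2$ for every $I$. Summing over dyadic blocks and using (2),
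$$\mathbb E|v|^2\le CJ\hat\sigma^2,\qquad\mathbb E\|(1-\Pi)\zeta\|_H^2\le C\hat\sigma^2/L.\tag{6}$$

**Step 3: estimation of exponentials.** Put $m=k'/4$ and $T=c_0\sqrt L/\hat\sigma$. By Hölder's inequality and (3), a small constant $c_0\le1$ ensures
$$\mathbb E\,[r_it(X_i)]^2\le mL/100\qquad(t\in\mathcal C_T).$$
Index the third group by $1,\dots,k'$, and extend it to an infinite i.i.d. sequence for the analysis. For an independent Poisson variable $N'$ of mean $m$, let
$$V(t)=\prod_{i\le N'}\big(1+\mathrm i\,r_it(X_i)/m\big).$$
The Poisson generating function gives
$$\mathbb EV(t)=e^{\mathrm i\langle\bar\xi-\hat\xi,t\rangle},\qquad\mathbb E|V(t)|^2=e^{\mathbb E[r_it(X_i)]^2/m}\le e^{L/100}.$$
Let $U(t)$ be the average of $V(t)\mathbf 1_{\{N'\le k'\}}$ over $N'$. It depends only on the observed record. Chernoff's bound gives $\mathbb P(N'>k')\le(e/4)^{k'}e^{-k'/4}\le e^{-k/8}$. By Cauchy–Schwarz and $L\le k$,
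$$\big|\mathbb EU(t)-e^{\mathrm i\langle\bar\xi-\hat\xi,t\rangle}\big|\le e^{-L/20},\qquad\mathbb E|U(t)|^2\le e^{L/100}.\tag{7}$$

**Step 4: deconvolution.** Put $R=\hat\sigma L^3$ and define
$$\kappa_D(y)=\operatorname{Re}\frac1{(2\pi)^J}\int_{\mathcal C_T}\widehat\kappa_T(t)\,e^{-\mathrm it\cdot y-\mathrm i\langle\tilde\xi-\hat\xi,t\rangle}U(t)\,dt,$$
$$\Lambda'_DG=\int_{|y|\le R}\big[G(\tilde\xi+y)-G(\tilde\xi)\big]\kappa_D(y)\,dy.$$
Then (4) holds with $A_D=\int_{|y|\le R}|\kappa_D|$ and $B_D=RA_D$. Since $(2RT/\pi)^J\le L^{4J}$, (2) and (7) give
$$\mathbb EA_D^2\le L^{8J}e^{L/100}\le Ce^{L/10}.$$
This proves both moment bounds after averaging over the first group.

For the bias, condition also on the second group. By (7), the mean of $\kappa_D(y)$ differs from $\kappa_T(y-v)$ by at most $(T/\pi)^Je^{-L/20}$. Thus the mean of $\Lambda_DG$ differs from $\mathbb E_WG(\tilde\xi+v+W)$ by at most
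$$RL^{4J}e^{-L/20}+\mathbb E_W|v+W|^2/R.$$
The second term accounts for the truncation to $|y|\le R$. By (2), (3) and (6), the average of this expression over the second group is at most $C\hat\sigma/L$. Finally,
$$\tilde\xi+v+W-\xi=(\bar\xi-\xi)-(1-\Pi)\zeta+W$$
has expected $H$-norm at most $\eta+C\hat\sigma/\sqrt L$. Average over the first group and use $\eta\le\sigma/\sqrt L$. ∎

### 3.2 Indistinguishable Boundary Laws

In this subsection, $F:H\to\mathbb R$ is any Lipschitz function that is not constant on $\mathcal B$.

**Lemma 3.** There are $\xi_0$ with $\|\xi_0\|_{C^s}<M$ and a nonzero $\psi\in H^{\alpha d}(\Gamma)\subset C(\Gamma)$ such that
$$\Theta\,[F(\xi_0+v/\Theta)-F(\xi_0)]\longrightarrow\langle v,\psi\rangle\qquad(\Theta\to\infty),$$
uniformly for $v$ in compact subsets of $H$.

*Proof.* By scaling and continuity, there are $\xi_1,\xi_2$ of $C^s$ norm less than $M$ with $F(\xi_1)\ne F(\xi_2)$. Let
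$$\zeta=\sum_j2^{-j}g_je_j/\|e_j\|_{C^s},$$
where the $g_j$ are independent standard Gaussians. Its law is nondegenerate on $H$. By Proposition 3 and Fubini's theorem, almost surely $F$ is Gâteaux differentiable at almost every point of the segment from $\xi_1+\zeta$ to $\xi_2+\zeta$.

With positive probability, $\|\zeta\|_{C^s}$ is so small that this segment lies in the open ball and $F$ differs at its endpoints. Since $F$ is absolutely continuous along the segment, one of these derivatives is nonzero. Represent it by $\psi$ in the dual space $H^{\alpha d}$. The difference quotients are uniformly Lipschitz in $v$, so their pointwise convergence is uniform on compact sets. ∎

Replacing $F$ by $-F$ if necessary, choose a coordinate cube on which $\psi\ge c$. For a $d$-th power $N$, divide it into $N$ equal subcubes. Inside each, place a rescaled smooth nonnegative bump $b_i$ of height $cN^{-s/d}$. With $c$ small and $\sigma_N=N^{-s/d-1/2}$,
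$$\xi_0+\sum_ia_ib_i\in\mathcal B\quad(|a_i|\le2),\qquad\|b_i\|_{L^2}\le C\sigma_N,\qquad\frac{c_1\sigma_N}{\sqrt N}\le\langle b_i,\psi\rangle\le\frac{C_1\sigma_N}{\sqrt N}.\tag{8}$$

**Lemma 4.** For every $k\ge1$ and $\tau\in[1,\infty]$, there are finitely supported laws $P_\pm$ on $\mathcal B$ with the following properties.

(i) For every randomized adaptive strategy that reads $k$ point values of one realization, the two laws of the transcript have total variation at most $e^{-\tau}$.

(ii) There are $\Theta>0$ with $\Theta^{-1}\ge c\rho_k(\tau)$ and a 1-Lipschitz $\varphi:\mathbb R\to[-\Theta^{-1},\Theta^{-1}]$ such that
$$P_+(\varphi\circ F)-P_-(\varphi\circ F)\ge1/(4\Theta).$$

*Proof.* Let $N$ be the least $d$-th power above $C_2k$, where $C_2\ge4$ is a large constant. Let $L$ be an integer with $L_0\le L\le N$, where $L_0$ is a large constant. The constants $c_2,c_3,c_4,C_3$ below do not depend on $L_0$ or $C_2$. We choose $L_0$ after them, and $C_2$ last. Put
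$$\Theta=\frac{\sqrt L}{2C_1\sigma_N},\qquad T=c_3\Theta,\qquad c_2=\frac{c_1}{4C_1},\qquad c_4=\frac{c_2^2}8.$$

**Step 1: a Fourier bound.** By (8), the numbers $\theta_i=\Theta\langle b_i,\psi\rangle$ lie in $[2c_2\sqrt{L/N},\frac12\sqrt{L/N}]$. The bumps have disjoint supports, so for $t\in\mathcal C_T$,
$$\sum_i\langle b_i,t\rangle^2\le C\sigma_N^2T^2\le c_2^2L/4$$
if $c_3$ is small. Hence at most $N/4$ indices satisfy $|\langle b_i,t\rangle|>c_2\sqrt{L/N}$. For every other index and $a\in\{1,2\}$,
$$c_2\sqrt{L/N}\le a\theta_i+\langle b_i,t\rangle\le5/4.$$
Since $\cos x\le e^{-x^2/2}$ on $[0,\pi/2]$, every set $I$ of at most $k\le N/4$ indices satisfies
$$\prod_{i\notin I}\big|\cos(a\theta_i+\langle b_i,t\rangle)\big|\le e^{-2c_4L}.\tag{9}$$

**Step 2: localization.** Let $\epsilon$ be uniform on $\{\pm1\}^N$. Put $Z(\epsilon)=\sum_i\epsilon_ib_i$ and $Y=\Pi Z+W$, with $W$ independent of $\epsilon$. Disjointness of the supports gives $\mathbb E\langle Z,e_j\rangle^2\le C\sigma_N^2$ for every $j$. By (2) and (3),
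$$\mathbb E\|Z-Y\|_{(-\alpha')}^2\le C\Theta^{-2},\qquad\mathbb E|Y|^2\le CL^3T^{-2}.$$
Let $\pi(y)=\mathbb E\kappa_T(y-\Pi Z)$ be the density of $Y$, and let $R=CL^{3/2}/T$. For suitable constants, each of the events
$$|Y|>R,\qquad\{|Y|\le R,\ \pi(Y)<\tfrac14(2R)^{-J}\},\qquad\mathbb E\big[\|Z-Y\|^2_{(-\alpha')}\mid Y\big]>C\Theta^{-2}$$
has probability at most $1/4$. Fix a value $y$ outside all three. The conditional density of $\epsilon$ given $Y=y$, relative to the uniform law, is
$$w(\epsilon)=\kappa_T(y-\Pi Z(\epsilon))/\pi(y).$$
Choose $\epsilon^*$ with $\|Z(\epsilon^*)-y\|^2_{(-\alpha')}\le C\Theta^{-2}$, and put $V=Z-Z(\epsilon^*)$. Then $\xi_0+V\in\mathcal B$ by (8), and
$$\mathbb E\big[w\,\|\Theta V\|_{(-\alpha')}^2\big]\le C_3.\tag{10}$$
Here and below, expectations are over the uniform signs.

Insert the Fourier inversion formula for $\kappa_T$ and integrate the signs outside $I$. By (9), for $|I|\le k$ and $a\in\{1,2\}$,
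$$\Big|\mathbb E\big[w\,e^{\mathrm ia\Theta\langle V,\psi\rangle}\,\big|\,\epsilon_I\big]\Big|\le4(RT)^Je^{-2c_4L}\le e^{-c_4L}.\tag{11}$$
The last inequality follows from (2) when $L_0$ is large.

**Step 3: the two laws.** Set $\chi_0=\cos(\Theta\langle V,\psi\rangle)$, $f=w\chi_0$, and $L_\tau=L_0\vee\lceil(\tau+1)/c_4\rceil$. There are two cases.

- If $L_\tau\le N$, take $L=L_\tau$ and $f_0=\mathbb Ef$.
- Otherwise, take $L=N$, and let $f_0$ be the projection of $f$ onto the Walsh characters of degree at most $k$.

In both cases $L\le C(k\wedge\tau)$, so $\Theta^{-1}\ge c\rho_k(\tau)$. In the second case, (11) bounds each Walsh coefficient of $f_0$ by $e^{-c_4N}$. For large $C_2$, it follows that
$$\mathbb Ef_0^2\le(eN/k)^ke^{-2c_4N}\le e^{-c_4N}.$$
Thus $\mathbb E|f_0|\le e^{-c_4L/2}$ in both cases. The functions
$$w_\pm=\frac{w+|f_0|\pm(f-f_0)}{1+\mathbb E|f_0|}$$
are probability densities. Let $P_\pm$ be the law of $\xi_0+V$ under $w_\pm$.

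A point value depends on at most one sign. After fixing its random seed, a strategy can therefore be simulated by a decision tree whose leaves fix at most $k$ signs. The total variation between the two laws of the leaf is at most
$$\max_{|I|\le k}\big\|\mathbb E[f-f_0\mid\epsilon_I]\big\|_\infty.$$
In the first case this is at most $2e^{-c_4L}\le e^{-\tau}$. In the second case it is zero. This proves (i).

**Step 4: separation.** Put
$$\varphi(u)=\Theta^{-1}\cos\big(\Theta(u-F(\xi_0))\big),\qquad\chi=\Theta\,\varphi(F(\xi_0+V)).$$
By (10), with $w$-probability at least $0.99$, $\Theta V$ lies in a fixed ball for $\|\cdot\|_{(-\alpha')}$. This ball is compact in $H$, because $\alpha'<\alpha$. Moreover, $\Theta\ge1/(2C_1\sigma_N)$ is as large as we wish when $C_2$ is large. Lemma 3 therefore gives $\mathbb E[w|\chi-\chi_0|]\le0.03$.

Taking $a=2$ and $I=\emptyset$ in (11) gives $\mathbb E[w\chi_0^2]\ge(1-e^{-c_4L})/2$. For large $L_0$,
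$$\mathbb E[(f-f_0)\chi]\ge\mathbb E[w\chi_0^2]-\mathbb E[w|\chi-\chi_0|]-\mathbb E|f_0|\ge\tfrac14.$$
Multiplying by $2/(\Theta(1+\mathbb E|f_0|))\ge1/\Theta$ proves (ii). ∎

### 3.3 Interior Error

We first determine what the loss (1) certifies.

**Theorem 1 (Sharp stability of WGAN-PINNs).** Suppose that Assumptions 1–3 hold. There is $C_0$ such that the following statements hold for all $k\ge1$ and $0\le\beta\le(2k)^{-C_0}$.

(i) If $\mathbf{Wass}_1(Q^g_k,P_k)\le\beta$, then, with ground norm $C(K)$,
$$\mathbf{Wass}_1\big(\operatorname{law}g|_K,\operatorname{law}u|_K\big)\le C\rho_k(\log(1/\beta))+C_{\rm res}\mathrm{Res}(g).$$

(ii) Let $x\in K$ be any point for which $S_x$ is not constant on $\mathcal B$. There are $P$ and a random exact solution $g$ with $\mathbf{Wass}_1(Q^g_k,P_k)\le\beta$ and
$$\mathbf{Wass}_1\big(\operatorname{law}g(x,z),\operatorname{law}u(x)\big)\ge c_x\,\rho_k(\log(1/\beta)).$$

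*Proof.* (i) We first perturb the records, in order to pass from Wasserstein distance to total variation. Put $h=c\eta^{1/(s\wedge1)}$, so that every $\xi\in\mathcal B$ varies by at most $\eta/2$ over distance $h$. Take a partition of unity $(\chi_l)$ with bounded overlap, supports of diameter at most $h$, and Lipschitz constants $C/h$. Independently for each pair $(x,y)$ of a record, replace $x$ by a draw from
$$\sum_l\chi_l(x)\frac{\chi_l(x')\,\mu(dx')}{\int\chi_l\,d\mu},$$
and add to $y$ a uniform variable on $[-\eta/2,\eta/2]$.

This kernel preserves $\mu$, so it turns a record of $\xi$ into an approximate record of $\xi$. It is Lipschitz in total variation, with constant $C(h^{-1}+\eta^{-1})\le Ck^a$, where $a=(s/d+1)/(s\wedge1)$. The perturbed laws $P',Q'$ therefore satisfy $\mathrm{TV}(P',Q')\le Ck^a\beta$.

Let $G$ be 1-Lipschitz on $(\mathcal B,\|\cdot\|_H)$ with $G(0)=0$. Extend it to $H$ with the same Lipschitz constant and $|G|\le M$. By (4) and (5), the function $f(D)=\Lambda_DG$ has second moment at most $Ce^L$ under $P'$ and under $Q'$. By Cauchy–Schwarz,
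$$|P'f-Q'f|\le(P'f^2+Q'f^2)^{1/2}\big(2\,\mathrm{TV}(P',Q')\big)^{1/2}.$$
Together with the bias bound, this gives
$$|PG-Q^gG|\le C\sigma/\sqrt L+Ce^{L/2}k^{a/2}\beta^{1/2}.$$
Take $L=k\wedge\lfloor\frac12\log(1/\beta)\rfloor$ and $C_0=2a+4(s/d+1)$. Then $L\ge1$, and the last term is at most $Ck^{a/2}\beta^{1/4}\le C\eta\le C\sigma/\sqrt L$. Kantorovich duality bounds the distance between $P$ and $Q^g$, with ground norm $H$, by $C\rho_k(\log(1/\beta))$. Assumptions 2 and 3 finish the proof.

(ii) The records of elements of $\mathcal B$ form a set of diameter at most $Ck$. Apply Lemma 4 with $F=S_x$ and $\tau=\log(Ck/\beta)\le C\log(1/\beta)$. Take $P=P_+$, and let $g=S\xi$ with $\xi\sim P_-$. ∎

*Remark.* At $\beta=0$, the worst-case interior error is of exact order $k^{-s/d-1}$. For $k=1$ it is a positive constant, which answers the interior question of [8] in the negative. With unlimited realizations, accuracy $\varepsilon$ requires, and is achieved with, order $\varepsilon^{-d/(s+d)}$ sensors.

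We now define the estimator. Let
$$\mathcal T=\{\varphi\circ S_x:x\in K,\ \operatorname{Lip}(\varphi)\le1,\ \varphi(0)=0\},\qquad L=k\wedge\lceil\tfrac14\log(en)\rceil.$$
For $\lambda\ge C_{\rm res}$, the empirical adversarial loss is
$$\widehat{\rm Loss}(g)=\sup_{G\in\mathcal T}\Big\{Q^gG-\frac1n\sum_{i=1}^n\Lambda_{D_i}G\Big\}+\lambda\,\mathrm{Res}(g).\tag{12}$$

**Theorem 2 (Minimax interior uncertainty quantification).** Suppose that Assumptions 1–3 hold. For $n,k\ge1$, put
$$\mathcal R(n,k)=\frac1{\sqrt n}+\frac{k^{-s/d-1/2}}{\sqrt{k\wedge\log(en)}}.$$

(i) Let $\hat g$ be a measurable $n^{-1/2}$-minimizer of (12) over a generator class $\mathcal G$. Then
$$\mathbb E\,\mathrm{Err}(\hat g)\le C\mathcal R(n,k)+\inf_{g\in\mathcal G}\{\mathrm{Err}(g)+2\lambda\,\mathrm{Res}(g)\}.$$
There is a countable class $\mathcal G$ for which the infimum vanishes for every $P$.

(ii) Let $x\in K$ be any point for which $S_x$ is not constant on $\mathcal B$. Every estimator $\hat\nu$ satisfies
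$$\sup_P\mathbb E\,\mathbf{Wass}_1\big(\hat\nu,\operatorname{law}u(x)\big)\ge c_x\mathcal R(n,k).$$
This remains true if the realizations are examined in turn and each sensor is placed using all previous readings.

*Proof.* (i) Let
$$\mathcal E=\sup_{G\in\mathcal T}\Big|\frac1n\sum_i\Lambda_{D_i}G-PG\Big|.$$
By duality and Assumption 3, $\sup_{G\in\mathcal T}(Q^gG-PG)$ differs from $\mathrm{Err}(g)$ by at most $\lambda\,\mathrm{Res}(g)$. Hence, for every $g\in\mathcal G$,
$$\mathrm{Err}(\hat g)\le\widehat{\rm Loss}(\hat g)+\mathcal E\le\mathrm{Err}(g)+2\lambda\,\mathrm{Res}(g)+2\mathcal E+n^{-1/2}.$$
Write $\mathbb E\mathcal E\le I_1+I_2+I_3$. Here $I_1$ is the largest bias, while $I_2$ and $I_3$ are the expected suprema of the centered empirical averages of $G(\tilde\xi_D)$ and $\Lambda'_DG$.

Lemma 2 gives $I_1\le C\sigma/\sqrt L$. Covering $K$ and the 1-Lipschitz functions on a bounded interval shows that $\mathcal T$ has sup-norm entropy at most $C/u$ at scale $u$. Thus $I_2\le Cn^{-1/2}$ by Proposition 2.

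Put $\bar A^2=n^{-1}\sum_iA_{D_i}^2$ and $\bar B^2=n^{-1}\sum_iB_{D_i}^2$. By (4), the class $\{D\mapsto\Lambda'_DG:G\in\mathcal T\}$ has empirical radius at most $C\bar B$ and entropy at most $C\bar A/u$. Proposition 2 and (5) give
$$I_3\le\frac C{\sqrt n}\mathbb E\sqrt{\bar A\bar B}\le\frac{C\sigma^{1/2}e^{L/2}}{\sqrt n}\le C\sigma^{1/2}n^{-3/8}\le C\big(\sigma n^{-1/4}+n^{-1/2}\big).$$
All three terms are at most $C\mathcal R(n,k)$.

For the last assertion, take random exact solutions whose trace laws form a countable dense subset of the laws on $\mathcal B$. A measurable approximate minimizer exists because this class is countable.

(ii) Apply Lemma 4 with $F=S_x$ and $\tau=\log(4n)$. Couple the two experiments one realization at a time. Their full transcripts have total variation at most $ne^{-\tau}=1/4$. Their target laws are at distance $\Delta\ge c\rho_k(\log(en))$. For any output, the two losses sum to at least $\Delta$. Integrating over the common part of the transcript laws shows that one risk is at least $3\Delta/8$.

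Next choose $\xi_1,\xi_2\in\mathcal B$ with $S_x\xi_1\ne S_x\xi_2$. Give them probabilities $\frac12\pm a$ and $\frac12\mp a$, where $a=1/(10\sqrt n)$. Even if the fields are fully observed, the two experiments have Kullback–Leibler divergence at most $10na^2=1/10$. By Pinsker's inequality, their total variation is below $1/4$. The same argument gives the lower bound $cn^{-1/2}$. ∎

*Remark.* There are three regimes. For $k\lesssim\log n$, the error is $k^{-s/d-1}$, and further realizations do not improve its order. For $\log n\lesssim k\lesssim(n/\log n)^{d/(2s+d)}$, they help only through $\sqrt{\log n}$. Beyond this range, the rate is that of fully observed data.

### 3.4 Discussion

The next proposition, proved in Appendix A, compares the rate with those of two simpler procedures. It also explains the exponent in Assumption 2.

**Proposition 4.** Let $F$ be Lipschitz on $H$ and nonconstant on $\mathcal B$.

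(i) For any $k$ fixed locations, two elements of $\mathcal B$ agree there while their $F$-values differ by at least $ck^{-s/d}$.

(ii) Every estimator of $F(\xi)$ from one record has worst-case mean absolute error at least $ck^{-s/d-1/2}$.

(iii) For $0<a<1$, there are laws $P,Q$ on $\mathcal B$ with $P_k=Q_k$, and a function $G$ that is 1-Lipschitz for $\|\cdot\|_{(-a)}$, such that $PG-QG\ge ck^{-s/d-a}$.

#### 3.4.1 Remarks on sensor design

By (i), a fixed sensor array cannot beat $k^{-s/d}$. By (ii), applied with $P$ a point mass, estimating each realization separately and forming the empirical law cannot beat $k^{-s/d-1/2}$. Both statements hold for every $n$. The rate $k^{-s/d-1}$ needs varying locations and the pooling of records.

#### 3.4.2 The smoothing threshold

By (iii), Theorem 1(i) fails for general maps satisfying Assumption 2 with $\alpha<1$. Above this threshold, additional smoothing changes only the constants. We do not treat $\alpha=1$.

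## 4 Examples

We verify Assumptions 2 and 3. Generator realizations are either exact solutions, or functions that are smooth on $\overline\Omega$ and bounded by a common constant. The latter include tanh networks of fixed size with bounded weights. We use standard elliptic estimates [9, 10] and heat semigroup estimates [11]. Bounds on solutions are uniform over $\mathcal B$.

### 4.1 A Pedagogical Example

The heat experiment of [8] has zero lateral data on $[-1,1]$ and initial value
$$\sin\pi x+\sigma_1e^{1-3|x|}z_1,\qquad z_1\sim\mathcal N(0,1).$$
Its Gaussian data fall outside Assumption 1, but the obstruction can be seen directly. Replace $z_1$ by $z_1\cos Nx+z_2\sin Nx$, with an independent standard Gaussian $z_2$, and solve the equation exactly. Every one-point initial law is unchanged, so the one-sensor loss is zero.

By the Riemann–Lebesgue lemma, the generated variance at each interior point tends to zero as $N\to\infty$. The true variance is positive, because the heat kernel is positive. A zero-loss generator can thus report an arbitrarily small fraction of the true variance.

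### 4.2 Linear Equations

Consider a uniquely solvable, second-order, uniformly elliptic Dirichlet problem with smooth coefficients and source, on a smooth bounded domain in $\mathbb R^{d+1}$. Its Poisson kernel is smooth near $K\times\Gamma$. Assumption 2 therefore holds for every $\alpha$ and every $s>0$. The $W^{2,p}$ estimate gives Assumption 3 for $p>(d+1)/2$.

For a uniformly parabolic equation on $\Gamma$ with smooth coefficients, the fundamental solution is smooth at positive times. Again Assumption 2 holds for every $\alpha$. Duhamel's formula gives Assumption 3 for $p>1+d/2$.

### 4.3 Burgers, Allen–Cahn and Navier–Stokes Equations

Let $\Gamma=\mathbb T^d$, $\Omega=\mathbb T^d\times(0,1]$ and $K=\mathbb T^d\times[t_0,1]$, with $t_0>0$. Consider
$$u_t-\nu\Delta u+\operatorname{div}\big(A(u)+u\,\mathcal Ku\big)=f(u).\tag{13}$$
Here $\nu>0$, the functions $A,f$ are smooth, and $yf(y)\le C(1+y^2)$. Either $\mathcal K=0$, or $d=2$ and $\mathcal K$ is the Biot–Savart operator acting on the mean-free part. This includes viscous Burgers, parabolic Allen–Cahn, and Navier–Stokes in vorticity form with a constant background vorticity allowed.

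**Proposition 5.** If $s>d-2$, equation (13) satisfies Assumptions 2 and 3 with $p>1+d/2$. Every $S_x$ is nonconstant.

*Proof.* Choose a noninteger $r$ with $(d-2)_+<r<s$, and choose $a$ with $d<a<r+2$. The maximum principle bounds $u$. For bounded $u$, the nonlinear terms have $C^r$ norm at most $C(1+\|u\|_{C^r})$. Duhamel's formula, the bound $\|\nabla e^{\nu t\Delta}\|\le Ct^{-1/2}$, and the singular Gronwall inequality then bound $u$ in $L^\infty(0,1;C^r)$. Parabolic regularity gives a uniform Lipschitz bound on $K$.

The difference $w=u-u'$ of two solutions satisfies
$$w_t-\nu\Delta w+\operatorname{div}(bw+u'\mathcal Kw)=cw,\tag{14}$$
with $b,c,u'$ bounded in $L^\infty(0,1;C^r)$. In reversed time, the adjoint equation on $[0,t_0/2]$ is
$$\phi_t-\nu\Delta\phi=b\cdot\nabla\phi+\mathcal K^*(u'\nabla\phi)+c\phi.$$
For $0\le\varrho<r$, its right side maps $H^{\varrho+1}$ boundedly into $H^\varrho$.

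Suppose that $\|\phi(0)\|_{L^2}\le1$. Singular Gronwall gives $\|\phi(t)\|_{H^1}\le Ct^{-1/2}$. For small $\varepsilon>0$,
$$\|e^{\nu t\Delta}\|_{H^\varrho\to H^{\varrho+2-\varepsilon}}\le Ct^{-1+\varepsilon/2}.$$
By Duhamel's formula, an $H^{\varrho+1}$ bound therefore gives an $H^{\varrho+2-\varepsilon}$ bound after any fixed delay. Finitely many steps yield $\|\phi(t_0/2)\|_{H^a}\le C$. By duality,
$$\|w(t_0/2)\|_{L^2}\le C\|w(0)\|_{H^{-a}}.$$

The map $w\mapsto bw+u'\mathcal Kw$ is bounded on every $L^q$. Also, $\|\nabla e^{\nu t\Delta}\|_{L^q\to L^{q'}}\le Ct^{-3/4}$ for $t\le1$ and $0\le1/q-1/q'\le1/(2d)$. Singular Gronwall and finitely many Duhamel steps in (14) give $\|w\|_{C(K)}\le C\|w(t_0/2)\|_{L^2}$. This proves Assumption 2 with $\alpha=a/d$.

The difference $g-S(g|_\Gamma)$ satisfies (14) with bounded coefficients, zero initial value and forcing $\mathcal Lg$. For $p>1+d/2$, the heat potential of the forcing is bounded by $C\|\mathcal Lg\|_{L^p}$. Singular Gronwall gives Assumption 3. Finally, constant data evolve by the injective flow of $u_t=f(u)$, so $S_x$ is nonconstant. ∎

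### 4.4 Semilinear Elliptic Equations

Let $\Omega\subset\mathbb R^{d+1}$ be a smooth bounded domain with boundary $\Gamma$. Consider $-\Delta u+f(u)=b$, where $f,b$ are smooth and $f'\ge0$.

**Proposition 6.** If $s>d-2$, Assumptions 2 and 3 hold with $p>(d+1)/2$. Every $S_x$ is nonconstant.

*Proof.* Choose $r,a$ as above, and write $r=l+\theta$ with $l$ an integer and $0<\theta<1$. Let $\varrho$ be the distance to $\Gamma$. By the maximum principle and Schauder estimates, $u$ is the sum of a harmonic function bounded in $C^r(\overline\Omega)$ and a function bounded in $C^{r+2}(\overline\Omega)$. Interior estimates for harmonic functions give
$$|\nabla^ju|\le C\varrho^{-(j-r)_+}\qquad(j\le l+2).\tag{15}$$
The difference $w$ of two solutions satisfies $-\Delta w+cw=0$, with $c\ge0$ bounded in $C^r$. By the chain rule, $c$ also satisfies (15).

Take an open set $K'$ with $K\subset K'\Subset\Omega$, and $h\in C_c^\infty(K')$ with $\|h\|_{L^2}\le1$. Let $\phi$ solve $-\Delta\phi+c\phi=h$ with zero boundary values. Energy and local Schauder estimates bound $\phi$ in $C^{r+2}$ near $\Gamma$. There $|\phi|\le C\varrho$, so Leibniz's rule and (15) give
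$$|\nabla^{l+2}(c\phi)|\le C\varrho^{\theta-1}.$$
By the Hardy–Littlewood argument [12] of integrating this gradient bound, $c\phi$ is bounded in $C^{r+1}$ near $\Gamma$. A second Schauder estimate bounds $\phi$ in $C^{r+3}$ on a smaller collar. Its normal derivative is thus bounded in $C^{r+2}(\Gamma)\subset H^a(\Gamma)$.

Apply Green's identity on $\{\varrho>\varepsilon\}$ and let $\varepsilon\to0$. The boundary term $\phi\,\partial_nw$ tends to zero by (15), and we obtain
$$\Big|\int_\Omega wh\Big|=\Big|\int_\Gamma(\xi-\xi')\,\partial_n\phi\Big|\le C\|\xi-\xi'\|_{H^{-a}}.$$
Since $|w|$ is subharmonic, $\|w\|_{C(K)}\le C\|w\|_{L^2(K')}$. Together with (15), this proves Assumption 2.

The comparison principle gives $|g-S(g|_\Gamma)|\le(-\Delta)^{-1}|\mathcal Lg|$, with the Dirichlet Laplacian. This proves Assumption 3. The strong maximum principle shows that $S_x$ is nonconstant. ∎

## 5 Conclusion

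For smoothing equations, the attainable interior accuracy is governed by the number of sensors that see the same realization. We have determined this dependence up to constants, for both the population loss and finite samples. The rate is the same for linear and nonlinear equations, and no increase in network capacity removes its floor $k^{-s/d-1}$. It remains open whether efficiently trained discriminators attain the rate, and what replaces it for equations that form shocks. For the latter, the evolution of pointwise statistics is studied in [5, 13].

## Appendix A. Proof of Proposition 4

(i) Use the bumps in (8), with $N\ge2k$ a sufficiently large $d$-th power of order $k$. Let $V$ be the sum of the bumps whose supports contain no sensor. Then $\xi_0$ and $\xi_0+V$ agree at the sensors, and $\langle V,\psi\rangle\ge cN^{-s/d}$. The functions $N^{s/d}V$ are bounded in $L^2$, hence relatively compact in $H$. Lemma 3 gives the claim.

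(ii) Suppose that an estimator has mean absolute error at most $e_*$ for every $\xi\in\mathcal B$. Apply Lemma 4 with $\tau=3$, and compose the estimator with $\varphi$. This gives
$$\frac1{4\Theta}\le2e_*+\frac{2e^{-3}}\Theta.$$
Hence $e_*\ge c/\Theta\ge c\sigma$.

(iii) Let $P$ be the law of $\xi_0+Z(\epsilon)$ for uniform signs. By Carathéodory's theorem, some law on at most $(eN/k)^k$ sign vectors has the same Walsh moments through degree $k$. Let $Q$ be its image under $\epsilon\mapsto\xi_0+Z(\epsilon)$. Then $P_k=Q_k$.

Take $N\asymp k$ large enough that $(eN/k)^ke^{-N/8}\le1/2$. By Hoeffding's inequality, at least half of all sign vectors have Hamming distance at least $N/4$ from every vector in this support. For such a pair, $f=Z(\epsilon)-Z(\epsilon')$ satisfies
$$\|f\|_{L^2}^2\ge cN^{-2s/d},\qquad\|f\|_{(a)}\le CN^{a-s/d}.$$
The second bound follows by scaling in integer Sobolev norms and interpolation. Therefore
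$$\|f\|_{(-a)}\ge\|f\|_{L^2}^2/\|f\|_{(a)}\ge cN^{-s/d-a}.$$
Take $G$ to be the $\|\cdot\|_{(-a)}$-distance to the support of $Q$. ∎
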